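\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wt}{\widetilde}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\edit}{edit}

\title{On Differentially Private String Distances: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curator holds strings $A_1,\ldots,A_m\in\{0,1\}^n$ and wants to publish an $\epsilon$-differentially private data structure that estimates their distances to any query within distance $k$ of all of them. Hu, Liu, Liu, Song and Zhang gave such structures for Hamming and edit distance. We give short proofs of their results, with the same time and space bounds.
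\begin{itemize}
\item For Hamming distance, a query takes $\wt O(mk+n)$ time and has error $O(k/e^{\epsilon/4}+\log(3m/\beta)/\epsilon)$ with probability $1-\beta$. The original exponent was $\epsilon/\log k$.
\item For edit distance, a query takes $\wt O(mk^2+n)$ time and has error $\wt O(\lceil k/e^{\epsilon/(\log k\log n)}\rceil)$.
\end{itemize}
The idea is to flip bits first and build an exact, non-private structure afterwards. One tail bound and the triangle inequality then account for all of the noise. We obtain the original single-string theorems as stated. We obtain the $m$-string theorems with their error terms rounded up to an integer, and we show that without this rounding they are false.
\end{abstract}

\tableofcontents

\section{Introduction}

Comparing a query string $B\in\{0,1\}^n$ with a database $A_1,\ldots,A_m\in\{0,1\}^n$ is a basic task in similarity search and sequence analysis. Reading the whole database costs $mn$ time, but much less is needed when every distance is promised to be at most $k$. If the database is sensitive, one also wants the data structure itself to be differentially private (DP). It can then be published and queried any number of times.

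Hu, Liu, Liu, Song and Zhang~\cite{hllsz24} address both demands for the Hamming distance $D_{\ham}$ and the edit distance $D_{\edit}$. Their method is to sketch the strings and then flip bits of the sketches, so the query algorithm works with corrupted data. For edit distance this calls for a dyadic tree of noisy sketches, a noisy longest common prefix search, and two inductions that follow the error through a dynamic program. This suggests a question:
\begin{center}
\emph{Can the noise be added early enough that the query algorithm needs no noise analysis?}
\end{center}

It can, and this gives short proofs of the following theorems. Throughout, $2\le k\le n$, $\epsilon>0$ and $\beta\in(0,1)$ are public.\footnote{The bounds divide by $\log k$, so they presuppose $k\ge2$; a promise of $k=1$ is covered by taking $k=2$. We write $\log$ for $\log_2$; another base changes only constants in our proofs. The notation $\wt O(\cdot)$ hides factors polylogarithmic in $m,n,k,1/\beta$, and nothing that depends on $\epsilon$.}

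\begin{theorem}[Hamming distance]\label{thm:main_ham}
There is a randomized data structure for $A_1,\ldots,A_m\in\{0,1\}^n$ such that:
\begin{itemize}
\item its entire description is $\epsilon$-DP;
\item it is built in $\wt O(mn)$ time and occupies $\wt O(mk)$ space;
\item on any query $B$ with $\max_i D_{\ham}(A_i,B)\le k$, it returns $z_1,\ldots,z_m$ in $\wt O(mk+n)$ time, and with probability at least $1-\beta$,
\[
\max_i|z_i-D_{\ham}(A_i,B)|\le \wt O\big(\lceil k/e^{\epsilon/\log k}\rceil\big).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Edit distance]\label{thm:main_edit}
There is a randomized data structure for $A_1,\ldots,A_m\in\{0,1\}^n$ such that:
\begin{itemize}
\item its entire description is $\epsilon$-DP;
\item it is built in $\wt O(mn)$ time and occupies $\wt O(mn)$ space;
\item on any query $B$ with $\max_i D_{\edit}(A_i,B)\le k$, it returns $z_1,\ldots,z_m$ in $\wt O(mk^2+n)$ time, and with probability at least $1-\beta$,
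\[
\max_i|z_i-D_{\edit}(A_i,B)|\le \wt O\big(\lceil k/e^{\epsilon/(\log k\log n)}\rceil\big).
\]
\end{itemize}
\end{theorem}

These are Theorems 1.1 and 1.2 of~\cite{hllsz24}, except that the ceilings do not appear there. The next theorem accounts for this difference. Put
\[
L:=\ln(3m/\beta),\qquad
\Lambda:=\begin{cases}\log k&\text{for Hamming distance},\\ \log k\log n&\text{for edit distance},\end{cases}
\qquad E:=k/e^{\epsilon/\Lambda}.
\]

\begin{theorem}[The ceilings]\label{thm:ceiling}
On the same success events, the errors of the two data structures are also
\begin{itemize}
\item[(a)] $O(k/e^{\epsilon/\max\{\Lambda,L\}})$ for all parameters;
\item[(b)] $O(E)$, with no ceiling, whenever $L=O(\Lambda)$ or $\epsilon>4L$.
\end{itemize}
However, for either distance, no $\epsilon$-DP data structure has error $\wt O(E)$ with probability $1-\beta$ for all parameters, whatever its time and space.
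\end{theorem}

We make two remarks on these statements. First, the theorems proved in the body of~\cite{hllsz24}, numbered 4.1 and 5.3 there, concern $m=1$ and $\beta=0.01$. Part (b) gives their error bounds for every $\epsilon$, and Remarks~\ref{rem:ham} and~\ref{rem:edit} give their running times. The passage to general $m$ and $\beta$ in \cite[Remark 4.8]{hllsz24} releases $\log(m/\beta)$ independent copies without dividing the privacy budget among them. Dividing it would give an exponent of order $\epsilon/(L\Lambda)$, which part (a) improves on.

Second, the ceiling matters only when the bound $\wt O(E)$ is below $1/2$, since otherwise the polylogarithmic factor absorbs it. A bound below $1/2$ asks for exact answers. These are impossible for $\epsilon<\ln(m(1-\beta)/\beta)$, by Lemma~\ref{lem:lower}, while part (b) meets the bound for $\epsilon>4\ln(3m/\beta)$. Between these two thresholds we do not claim the bound without the ceiling.

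The proofs start from the observation that $E=\Omega(k)$ unless $\epsilon$ is large compared with $\Lambda$, and error $k$ comes for free. For edit distance, the only range of interest is therefore $\epsilon\gg\log n$. There, randomized response applied to the \emph{raw} string changes very few bits, so we can compute the exact distance to the noisy string. For Hamming distance the range of interest is $\epsilon\gg\log k$. We first fold the string into about $ke^{\epsilon/2}$ parities, and then the same reasoning applies. In both cases everything after the flips is post-processing, so lowering the failure probability costs no privacy. We use no lemma proved in~\cite{hllsz24}. The only string algorithm we quote is the classical one of Landau and Vishkin, on which~\cite{hllsz24} also relies.

\section{Related Work}

\paragraph{Differential Privacy.}
Differential privacy is due to Dwork, McSherry, Nissim and Smith~\cite{dmns06}, and randomized response to Warner~\cite{w65}. The problem studied here comes from~\cite{hllsz24}, and we know of no other proof of its theorems. Kenthapadi, Korolova, Mironov and Mishra~\cite{kkmm13} consider randomized response on raw bit vectors for distance estimation. The closest mechanism to our Hamming structure is that of Pagh and Stausholm~\cite{ps21}, who hash coordinates into parity buckets and flip the parities. They treat $\epsilon=O(1)$, where their error is smaller than ours, but their bound does not improve as $\epsilon$ grows. Steiner~\cite{s24} studies private approximate pattern matching with the same protection of single positions. Our lower bound is a standard packing argument in the style of Hardt and Talwar~\cite{ht10}.

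\paragraph{Hamming Distance and Edit Distance.}
Our non-private ingredients are all known. Folding a string into $O(k^2)$ random parities before sketching it is the reduction of Huang, Shi, Zhang and Zhu~\cite{hszz06}, and it also appears in set reconciliation~\cite{gll+20}. Our exact sketch is a table of XORed indices, as in invertible Bloom lookup tables~\cite{gm11,hpw23}, decoded by a majority vote in the manner of CountSketch~\cite{ccf02}. It takes the place of the Porat--Lipsky sketch~\cite{pl07} adapted in~\cite{hllsz24}. For edit distance we use the algorithm of~\cite{lv88,lms98} with Karp--Rabin fingerprints~\cite{kr87}. Our contribution is to place the noise before these tools, to tune the folded length to $\epsilon$, and to show that this suffices.

\section{Preliminary}

We write $[n]=\{1,\ldots,n\}$, $\oplus$ for bitwise XOR, and $X[a:b]$ for the substring $X_a\cdots X_b$. The distance $D_{\ham}$ counts differing positions, and $D_{\edit}$ is the least number of insertions, deletions and substitutions turning one string into the other. Both are metrics, and $D_{\edit}\le D_{\ham}$ on strings of equal length.

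Tossing a biased coin counts as one step. So does an operation in a finite field; our fields depend only on the public parameters and have $\wt O(1)$-bit elements. As in~\cite{hllsz24}, accuracy refers to a query chosen independently of the coins of the data structure.

\subsection{Concentration Bounds}

Recall that $e^{-L}=\beta/(3m)$. For $u\ge 2$ define
\[
\tau_u:=\Big\lfloor\max\big\{6u\,e^{-\epsilon/4},\ 4L/\epsilon\big\}\Big\rfloor .
\]
One estimate controls every source of additive error in this paper.

\begin{lemma}[Rare events]\label{lem:rare}
Let $I_1,\ldots,I_M\in\{0,1\}$ be random variables with $\Pr[I_j=1\mid I_1,\ldots,I_{j-1}]\le q$ for all $j$. If $Mq\le 2ue^{-\epsilon/2}$, then $\Pr[\sum_j I_j>\tau_u]\le e^{-L}$.
\end{lemma}
\begin{proof}
Let $t=\tau_u+1$, so that $t>6ue^{-\epsilon/4}$ and $t>4L/\epsilon$. Any $t$ specified variables all equal $1$ with probability at most $q^t$. Hence
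\[
\Pr\Big[\sum_j I_j\ge t\Big]\le\binom Mt q^t\le\Big(\frac{eMq}{t}\Big)^t\le e^{-\epsilon t/4}\le e^{-L}.\qedhere
\]
\end{proof}

\begin{lemma}[Hoeffding~\cite{h63}]\label{lem:hoeffding}
If each of $r$ independent events has probability at least $3/4$, then the probability that at most $r/2$ of them occur is at most $e^{-r/8}$.
\end{lemma}

\subsection{Differential Privacy}

\begin{definition}
Two databases are \emph{neighbors} if they differ in one bit of one string. A data structure is \emph{$\epsilon$-DP} if the algorithm $\mathcal A$ that outputs its description satisfies $\Pr[\mathcal A(\mathcal D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal S]$ for all neighbors $\mathcal D,\mathcal D'$ and all sets $\mathcal S$.
\end{definition}

This inequality is preserved by \emph{post-processing}, that is, by any further computation that does not read the database. In particular, it covers the answers to any number of adaptive queries.

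Let $\textsc{Flip}(X)$ negate each bit of $X$ independently with probability $1/(1+e^\epsilon)\le e^{-\epsilon}$. The coins of \textsc{Flip} are never released.

\begin{lemma}[Randomized response~\cite{w65}]\label{lem:rr}
If $X$ and $X'$ differ in one bit, then $\Pr[\textsc{Flip}(X)=Y]\le e^\epsilon\Pr[\textsc{Flip}(X')=Y]$ for every $Y$.
\end{lemma}
\begin{proof}
Both probabilities are products over positions. They differ in one factor, by a ratio of $e^{\pm\epsilon}$.
\end{proof}

\subsection{Hash Functions}\label{sec:hash}

A random function $[U]\to[W]$ is \emph{$s$-wise independent} if its values at any $s$ or fewer distinct points are independent and uniform. In~\cite{hllsz24} hash functions are public random functions evaluated at unit cost, and the reader may keep that convention.

Our $\wt O(\cdot)$ bounds also hold when hashing is charged for. For $W$ a power of two, take a random polynomial of degree less than $s$ over a binary field with at least $\max\{U,W\}$ elements, and keep $\log W$ bits of its value~\cite{wc81}. This stores $s$ field elements, and one value costs $O(s)$ steps. For $s\le U$, all $U$ values together cost $U\log^{O(1)}U$ steps by fast multipoint evaluation~\cite[Chapter 10]{gg13}.

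\section{Differentially Private Hamming Distance Data Structure}

Each string is folded, flipped and sketched, in this order. The folded length $N\approx ke^{\epsilon/2}$ balances two errors: about $k^2/N$ mismatches collide in the fold, and about $Ne^{-\epsilon}$ bits are flipped. The sketch is exact and serves only to save time and space.

\begin{theorem}\label{thm:ham}
Algorithm~\ref{alg:ham} is an $\epsilon$-DP data structure of size $\wt O(mk)$ with two operations.
\begin{itemize}
\item $\textsc{Init}(A_1,\ldots,A_m)$ runs in $\wt O(mn)$ time.
\item $\textsc{Query}(B)$ runs in $\wt O(mk+n)$ time. If $\max_iD_{\ham}(A_i,B)\le k$, then with probability at least $1-\beta$ every estimate has error at most $\min\{k,3\tau_k\}$.
\end{itemize}
\end{theorem}

Let $N_0$ be the least power of two that is at least $ke^{\epsilon/2}$. Set
\[
N:=\min\{n,N_0\},\qquad K:=\min\{N,k+\tau_k\},\qquad r:=\lceil 8(L+\ln N)\rceil,
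\]
and let $w$ be the least power of two that is at least $4K$. Let $f:[n]\to[N]$ be the identity if $N=n$, and $k$-wise independent otherwise. Let each of $h_1,\ldots,h_r:[N]\to[w]$ be $2$-wise independent. These $r+1$ functions are drawn independently of one another.

For $A\in\{0,1\}^n$ and $X\in\{0,1\}^N$, define an $N$-bit string and an $r\times w$ table by
\[
\textsc{Fold}(A)_c:=\bigoplus_{p:\ f(p)=c}A_p,
\qquad\qquad
\textsc{Sketch}(X)_{j,c}:=\bigoplus_{p:\ X_p=1,\ h_j(p)=c}p .
\]
In the second formula the indices $p\in[N]$ are written in binary, and an empty XOR is $0$. Row $j$ of a table $S$ \emph{votes for} $p\in[N]$ if $S_{j,h_j(p)}=p$. Let $\textsc{Count}(S)$ be the number of indices that receive more than $r/2$ votes.

\begin{algorithm}[!ht]
\caption{Private Hamming distance}\label{alg:ham}
\begin{algorithmic}[1]
\Procedure{Init}{$A_1,\ldots,A_m$}
\State Draw $f,h_1,\ldots,h_r$
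\State $X_i\gets\textsc{Flip}(\textsc{Fold}(A_i))$ and $S_i\gets\textsc{Sketch}(X_i)$ for each $i\in[m]$
\State Release $f,h_1,\ldots,h_r$ and $S_1,\ldots,S_m$
\EndProcedure
\Procedure{Query}{$B$}
\State $Y\gets\textsc{Fold}(B)$ and $S\gets\textsc{Sketch}(Y)$
\State \Return $z_i=\min\{k,\textsc{Count}(S_i\oplus S)\}$ for each $i\in[m]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The next three subsections prove Theorem~\ref{thm:ham}.

\subsection{Time Complexity}

If $\epsilon\ge1$ then $\tau_k\le 6k+4L$, and if $\epsilon<1$ then $N<4k$. So $K=O(k+L)$, and a table has $rw=\wt O(k)$ cells of $O(\log n)$ bits each. The hash functions take $\wt O(k)$ further space.

Folding, flipping and sketching one string takes $\wt O(n)$ time. A cell can cast a vote only for the index it contains, so \textsc{Count} takes $\wt O(k)$ time: scan the cells, list the votes and sort them. A query folds and sketches once, and calls \textsc{Count} $m$ times. This gives the stated bounds.

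\subsection{Privacy Guarantee}

Fix the hash functions, which are drawn independently of the database. Changing one database bit changes exactly one bit of the concatenation of $\textsc{Fold}(A_1),\ldots,\textsc{Fold}(A_m)$. By Lemma~\ref{lem:rr}, $(X_1,\ldots,X_m)$ is $\epsilon$-DP, and the tables are obtained from it by post-processing.

\subsection{Utility Guarantee}

We show that folding loses little and that sketching loses nothing.

\begin{lemma}\label{lem:fold}
Let $d=D_{\ham}(A,B)\le k$. With probability at least $1-e^{-L}$,
\[
d-2\tau_k\le D_{\ham}(\textsc{Fold}(A),\textsc{Fold}(B))\le d .
\]
\end{lemma}
\begin{proof}
This is clear if $f$ is the identity, so assume $N=N_0\ge ke^{\epsilon/2}$. Reveal $f$ on the $d$ mismatched positions one at a time, and call a position a \emph{repeat} if its value has already appeared. The values are independent and uniform, so each position is a repeat with conditional probability at most $k/N\le e^{-\epsilon/2}$. By Lemma~\ref{lem:rare}, with probability at least $1-e^{-L}$ there are at most $\tau_k$ repeats.

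A bucket that receives $a\ge1$ mismatches contains $a-1$ repeats. It contributes $a$ to $d$, and $a\bmod 2$ to the folded distance. Other buckets contribute to neither. Summing $0\le a-(a\bmod2)\le2(a-1)$ over the buckets with $a\ge1$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:sketch}
Fix $X,Y\in\{0,1\}^N$ with $D_{\ham}(X,Y)\le K$. With probability at least $1-e^{-L}$,
\[
\textsc{Count}(\textsc{Sketch}(X)\oplus\textsc{Sketch}(Y))=D_{\ham}(X,Y).
\]
\end{lemma}
\begin{proof}
Let $T=\{p:X_p\ne Y_p\}$. Common indices cancel, so cell $(j,c)$ of the combined table is the XOR of those $p\in T$ with $h_j(p)=c$.

Fix any $p\in[N]$, and call row $j$ \emph{clean} if $h_j(p')\ne h_j(p)$ for all $p'\in T\setminus\{p\}$. In a clean row, cell $(j,h_j(p))$ holds $p$ if $p\in T$ and $0$ otherwise. Thus a clean row votes for $p$ exactly when $p\in T$. The rows are clean independently, each with probability at least $1-K/w\ge3/4$. By Lemma~\ref{lem:hoeffding}, more than half of them are clean, except with probability $e^{-r/8}\le e^{-L}/N$. In that case $p$ is counted if and only if $p\in T$. A union bound over $p\in[N]$ finishes the proof.
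\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm:ham}]
Fix $i$ and let $d=D_{\ham}(A_i,B)\le k$. Since $Ne^{-\epsilon}\le2ke^{-\epsilon/2}$, Lemma~\ref{lem:rare} shows that \textsc{Flip} changes at most $\tau_k$ bits of $\textsc{Fold}(A_i)$, except with probability $e^{-L}$. By Lemma~\ref{lem:fold} and the triangle inequality, except with probability $2e^{-L}$,
\[
d-3\tau_k\le D_{\ham}(X_i,Y)\le d+\tau_k .
\]
Condition on any $f$ and any flips for which this holds. Then $D_{\ham}(X_i,Y)\le K$, and the conditioning does not affect $h_1,\ldots,h_r$. By Lemma~\ref{lem:sketch}, $z_i=\min\{k,D_{\ham}(X_i,Y)\}$ except with probability $e^{-L}$. Since $0\le d\le k$, this gives $|z_i-d|\le\min\{k,3\tau_k\}$. The total failure probability over all $i$ is at most $3me^{-L}=\beta$.
\end{proof}

\begin{remark}\label{rem:ham}
Take $m=1$, $\beta=0.01$ and unit-cost hashing. If $\epsilon$ exceeds $5\max\{L,\ln(6k)\}$, lower it to that value; this strengthens privacy and keeps $\tau_k=0$. Now $N=k^{O(1)}$, $r=O(\log k)$ and $w=O(k)$. Both operations therefore take $O(n\log k+k\log^2k)$ time, which is within the bound of \cite[Theorem 4.1]{hllsz24}.
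\end{remark}

\section{Differentially Private Edit Distance Data Structure}

For edit distance no folding is needed. We flip the bits of the database and compute exact distances to the result.

\begin{theorem}\label{thm:edit}
Algorithm~\ref{alg:edit} is an $\epsilon$-DP data structure of size $\wt O(mn)$ with two operations.
\begin{itemize}
\item $\textsc{Init}(A_1,\ldots,A_m)$ takes $O(mn)$ steps.
\item $\textsc{Query}(B)$ takes $O(n+mk^2\log n)$ steps. If $\max_iD_{\edit}(A_i,B)\le k$, then with probability at least $1-\beta$ every estimate has error at most $\min\{k,\tau_n\}$.
\end{itemize}
\end{theorem}

We use the classical non-private algorithm without modification.

\begin{lemma}[\cite{lv88,lms98}]\label{lem:lv}
Let $X,Y\in\{0,1\}^n$. Suppose an oracle returns, for any $a$ and $b$, the length of the longest common prefix (LCP) of $X[a:n]$ and $Y[b:n]$. Then $\min\{k,D_{\edit}(X,Y)\}$ can be computed deterministically with $O(k^2)$ oracle calls and $O(k^2)$ further steps.
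\end{lemma}

Fingerprints~\cite{kr87} supply the oracle. Let $\F$ be a field with $|\F|\ge n^4e^L$ and $\log|\F|=O(\log n+L)$, and draw $x\in\F$ uniformly. For $W\in\{0,1\}^\ell$ put $\phi(W):=\sum_{p=1}^{\ell}W_p\,x^{\ell-p}$. Then
\[
\phi(X[a+1:a+\ell])=\phi(X[1:a+\ell])-x^\ell\phi(X[1:a]).
\]
Given the powers of $x$ and the fingerprints of all prefixes, the fingerprint of any substring thus takes $O(1)$ steps. We answer an LCP call by binary search on the length, treating two substrings as equal when their fingerprints agree.

\begin{algorithm}[!ht]
\caption{Private edit distance}\label{alg:edit}
\begin{algorithmic}[1]
\Procedure{Init}{$A_1,\ldots,A_m$}
\State Draw $x$, and set $X_i\gets\textsc{Flip}(A_i)$ for each $i\in[m]$
\State Release $x^0,\ldots,x^n$ and each $X_i$ with the fingerprints of its prefixes
\EndProcedure
\Procedure{Query}{$B$}
\State Compute the fingerprints of the prefixes of $B$
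\State \Return the output $z_i$ of Lemma~\ref{lem:lv} on $(X_i,B)$, for each $i\in[m]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The proof of Theorem~\ref{thm:edit} has the same three parts as before.

\subsection{Time Complexity}

Horner's rule gives all prefix fingerprints of a string in $O(n)$ steps. So \textsc{Init} takes $O(mn)$ steps and stores $O(mn)$ field elements. A query spends $O(n)$ steps on $B$ and then makes $O(mk^2)$ LCP calls of $O(\log n)$ steps each.

\subsection{Privacy Guarantee}

By Lemma~\ref{lem:rr} applied to the concatenated database, $(X_1,\ldots,X_m)$ is $\epsilon$-DP. The rest is post-processing.

\subsection{Utility Guarantee}

Fix $i$. The fingerprints of two distinct strings of equal length at most $n$ differ by a nonzero polynomial in $x$ of degree less than $n$, so they agree with probability at most $n/|\F|$. There are at most $n^3$ pairs of equal-length substrings of $X_i$ and $B$. Hence, except with probability $e^{-L}$, every LCP call is answered correctly and $z_i=\min\{k,D_{\edit}(X_i,B)\}$.

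By Lemma~\ref{lem:rare} with $M=u=n$ and $q=e^{-\epsilon}$, we have $D_{\ham}(X_i,A_i)\le\tau_n$ except with probability $e^{-L}$. In that case
\[
|D_{\edit}(X_i,B)-D_{\edit}(A_i,B)|\le D_{\edit}(X_i,A_i)\le D_{\ham}(X_i,A_i)\le\tau_n .
\]
Since $0\le D_{\edit}(A_i,B)\le k$, the error of $z_i$ is at most $\min\{k,\tau_n\}$. The total failure probability is at most $2me^{-L}<\beta$. This proves Theorem~\ref{thm:edit}.\qed

\begin{remark}\label{rem:edit}
For $m=1$ and $\beta=0.01$, field elements have $O(\log n)$ bits. The two operations take $O(n)$ and $O(n+k^2\log n)$ time, which is within the bounds of \cite[Theorem 5.3]{hllsz24}.
\end{remark}

\section{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main_ham}, \ref{thm:main_edit} and~\ref{thm:ceiling}(a),(b)]
Let $u=k$ for Hamming distance and $u=n$ for edit distance, and note that $\ln(6u)\le3\log u\le3\Lambda$. Theorems~\ref{thm:ham} and~\ref{thm:edit} give the privacy, time and space claims. They also give error at most $\min\{k,3\tau_u\}$ with probability at least $1-\beta$. There are three cases.
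\begin{itemize}
\item If $\epsilon\le4\ln(6u)$, then $\epsilon\le12\Lambda$, so the error is at most $k\le e^{12}E$. This implies all the claimed bounds.
\item If $\epsilon>4\ln(6u)$ and $\epsilon>4L$, then $\tau_u=0$ and there is no error.
\item If $4\ln(6u)<\epsilon\le4L$, then $\tau_u=\lfloor4L/\epsilon\rfloor\le L$, so the error is at most $3L=\wt O(\lceil E\rceil)$. It is also at most $k$. This gives (a) because $\epsilon/\max\{\Lambda,L\}\le4$, and it gives (b) because $L=O(\Lambda)$ implies $\epsilon/\Lambda=O(1)$.\qedhere
\end{itemize}
\end{proof}

The impossibility claim in Theorem~\ref{thm:ceiling} is not used above. It is proved in Appendix~\ref{sec:lower}.

\section{Conclusion}

Private Hamming and edit distance queries with the guarantees of~\cite{hllsz24} reduce to their non-private versions: apply randomized response once, then measure distances exactly. For Hamming distance this also removes the factor $\log k$ from the exponent. For edit distance, neither our bound nor the original one beats the trivial error $O(k)$ when $\epsilon\le\ln n$, and it would be interesting to do better in that range.

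\appendix

\section{Proof That the Ceilings Are Needed}\label{sec:lower}

The following packing bound also shows why a term of the form $L/\epsilon$ appears in $\tau_u$.

\begin{lemma}\label{lem:lower}
Let $s\in[k]$, and consider either distance. Suppose an $\epsilon$-DP data structure has the following guarantee: for every database and every query within distance $k$ of all its strings, with probability at least $1-\beta$ all $m$ estimates have error less than $s/2$. Then
\[
s\epsilon\ge\ln\frac{m(1-\beta)}{\beta}.
\]
\end{lemma}
\begin{proof}
Use the query $B=0^n$. Let $\mathcal D_0$ consist of $m$ copies of $0^n$, and obtain $\mathcal D_i$ from it by replacing the $i$-th string with $1^s0^{n-s}$. This string has distance exactly $s$ from $B$ in both metrics, because one operation removes at most one $1$.

Let $G_i$ be the event that $z_i>s/2$ and $z_j<s/2$ for all $j\ne i$. Accuracy gives $\Pr_{\mathcal D_i}[G_i]\ge1-\beta$. Applying privacy along a chain of $s$ bit changes gives $\Pr_{\mathcal D_0}[G_i]\ge e^{-s\epsilon}(1-\beta)$. The events $G_1,\ldots,G_m$ are disjoint, and each is a failure on $\mathcal D_0$. Hence $\beta\ge me^{-s\epsilon}(1-\beta)$.
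\end{proof}

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:ceiling}]
Take $n=k=2$, so that $\Lambda=1$ for both distances. Let $\beta=1/3$ and $\epsilon=\ln m$. Then $E=2/m$, so any bound $\wt O(E)$ is below $1/2$ for large $m$. Lemma~\ref{lem:lower} with $s=1$ would give $\ln m\ge\ln(2m)$, a contradiction.

The bound also fails for a single string. Keep $n=k=2$, and take $m=1$ and $\epsilon=\frac12\ln(1/\beta)$. Then $E=2\sqrt\beta$, so $\wt O(E)<1/2$ for small $\beta$, while $\epsilon<\ln((1-\beta)/\beta)$.
\end{proof}

\end{document}
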